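# Nearly Tight Complexity Bounds for Successive LP Relaxations of Nearly Convex Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst-case number of major iterations of the LP based successive convex relaxation method when the constraints are nearly convex. Let $K$ and $\kappa$ be the nonlinearity and nonconvexity measures of Kojima and Takeda, scaled by the diameter and the precision. The known bounds are quadratic in $K$ and do not involve $\kappa$. We consider feasible inputs in dimension $n\ge3$ with $K\ge n(48+\kappa)$ and scaled Lipschitz measure at most $2K$. If $n\ge\log_2\kappa$, the worst case is $nK(1+\kappa)$ up to logarithmic factors, and for convex constraints it is $\Theta(nK)$. If $n$ is fixed, the Hessians commute and $1\le\kappa\le K^{4/5}$, the worst case is $K\kappa^{1-1/(2n-2)}$ up to one logarithmic factor. The lower bounds hold for all direction sets. The upper bounds hold for the semi-infinite method on any compact convex initial set, and for the discretized method on a Euclidean ball with a polynomially small mesh.

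**Keywords:** non-convex quadratic optimization, computational complexity, lower bounds, convex relaxation, linear programming, lift-and-project methods

**AMS Subject Classification:** 52A27, 90C05, 90C22, 90C26, 90C60

## 1 Introduction

Successive convex relaxation approximates the convex hull of a quadratically constrained set by a decreasing sequence of convex sets. Each set is obtained from its predecessor by multiplying valid linear inequalities and linearizing the products. With a semidefiniteness constraint on the linearization, the subproblems are semidefinite programs (SDP). Without it, they are linear programs (LP). It is natural to ask how many iterations this simplification costs.

The methods are due to Kojima and Tunçel [6, 7], who extended the procedures of Lovász and Schrijver [8]. Kojima and Takeda [5] bounded the number of iterations of the semi-infinite versions, and Tunçel and Xu [11] treated the discretized versions. The latter paper closes by observing that the SDP bound is far smaller than the LP bound when the constraints are nearly convex. That observation compares two upper bounds. Goemans and Tunçel [3] compared the two kinds of operators on 0-1 problems, but we know of no earlier lower bounds in terms of the measures of [5, 11].

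We show that the LP based method also profits from near convexity, and we construct examples showing how much. We first fix the notation, which is mostly that of [11].

- $\mathcal S^n$ is the set of symmetric $n\times n$ matrices, and $Q\bullet\Sigma:=\operatorname{tr}(Q\Sigma)$.
- $B(x,r)$ is a closed Euclidean ball, $\bar D$ is the unit sphere, and $e_j$ is the $j$th unit vector.
- A $\delta$-net is a subset of $\bar D$ that has a point within distance $\delta$ of every point of $\bar D$.
- $\alpha(C,d):=\sup\{d^Tx:x\in C\}$.
- $u[x,s]:=\frac12\big(u(x+s)+u(x-s)\big)$ for a function $u$.
- Constants in $O$ and $\Omega$ are absolute. Those in $O_n$ and $\Omega_n$ may depend on $n$.

An input consists of a compact convex set $C_0\subset\mathbb R^n$, a finite set $\mathcal P_F$ of quadratic functions, and $\epsilon>0$. The quadratic term of $p$ is written $x^TQ_px$. Put
$$\phi:=\max_{p\in\mathcal P_F}p,\qquad F(\epsilon):=\{x\in C_0:\phi(x)\le\epsilon\},\qquad F:=F(0).$$
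We always assume $F\neq\emptyset$. The measures of [5, 11] are the largest Lipschitz constant $\nu_{\rm lip}$ of a constraint on $C_0$, and
$$\nu_{\rm nl}:=\max_p\sum_{i,j}|(Q_p)_{ij}|,\qquad \nu_{\rm nc}:=\max\{0,\ \max_p(-\lambda_{\min}(Q_p))\}.$$
An input *has parameters* $(K,\kappa,\Lambda)$ if $K\ge\max\{1,\kappa\}$, $\Lambda\ge1$, and
$$\frac{\nu_{\rm nl}\operatorname{diam}(C_0)^2}{\epsilon}\le K,\qquad \frac{\nu_{\rm nc}\operatorname{diam}(C_0)^2}{\epsilon}\le\kappa,\qquad \frac{\nu_{\rm lip}\operatorname{diam}(C_0)}{\epsilon}\le\Lambda .$$

We state the algorithms with the matrix variable of [11] written as $xx^T+\Sigma$.

**Algorithm 1 (SDP based).** Choose $D_1,D_2\subseteq\bar D$. For $k=0,1,\dots$, let $C_{k+1}$ consist of the points $x\in C_0$ such that $d^Tx\le\alpha(C_k,d)$ for all $d\in D_1$, and some positive semidefinite $\Sigma\in\mathcal S^n$ satisfies
$$p(x)+Q_p\bullet\Sigma\le0\qquad(p\in\mathcal P_F),\tag{1}$$
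$$\big(\alpha(C_0,d_1)-d_1^Tx\big)\big(\alpha(C_k,d_2)-d_2^Tx\big)+d_1^T\Sigma d_2\ge0\qquad(d_1\in D_1,\ d_2\in D_2).\tag{2}$$

**Algorithm 2 (LP based).** The same, with $\Sigma$ ranging over all of $\mathcal S^n$.

The iterates are convex, and $F\subseteq C_{k+1}\subseteq C_k$ [6, 7]. Let $k^*$ be the least $k$ for which $C_k$ lies in the convex hull $\operatorname{c.hull}(F(\epsilon))$. Up to a logarithm, the bounds on $k^*$ in [11] are $n^2\Lambda^2\kappa^2$ for Algorithm 1 and $n^2\Lambda^2K^2$ for Algorithm 2.

For Algorithm 2, either semi-infinite or discretized on a ball with a fine net, we prove
$$k^*=O\big(nK(1+\kappa\ln(2\Lambda))\big).$$
For $\Lambda=2K$ and $K\ge n(48+\kappa)$, this is optimal up to logarithms once $n\ge\max\{3,\log_2\kappa\}$. In fixed dimension $n\ge3$, for commuting Hessians and $1\le\kappa\le K^{4/5}$, the correct exponent of $\kappa$ is instead
$$\gamma_n:=1-\frac1{2n-2}.$$
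The commuting case includes all separable constraints, and our hard inputs are separable.

Section 2 reduces the upper bounds to the construction of potential functions. Section 3 contains the convex analysis needed in fixed dimension. Sections 4 and 5 prove the upper and the lower bounds, respectively.

## 2 The frame of the upper bounds

In Sections 2 and 4 we assume that $D_1$ contains all $\pm e_j$, and that one of the following holds.

- **(A)** $D_2=\bar D$. In this case we put $\delta:=0$.
- **(B)** $C_0$ is a Euclidean ball and $D_2$ is a $\delta$-net with $\delta\le1/2$.

The algorithms commute with translations, dilations and positive scalings of the constraints. So in these sections we take $\epsilon=1$, $\operatorname{diam}(C_0)=1$ and $0\in C_0$. Define
$$\hat C_k:=\{x:d^Tx\le\alpha(C_k,d)\ \text{ for all }d\in D_2\}.$$
Part (ii) of the next lemma is an analogue of the column conditions in [8].

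**Lemma 2.1** *(i) Every point of $\hat C_k$ is within distance $2\delta$ of $C_k$.*

*(ii) If $x\in C_{k+1}$ and $\Sigma$ satisfies (2), then $x\pm\Sigma e_j\in\hat C_k$ for all $j$.*

**Proof.** (i) Let $x\in\hat C_k$ have distance $\rho>0$ from its nearest point $x'$ in the closure of $C_k$. Choose $d\in D_2$ within $\delta$ of $(x-x')/\rho$. Then
$$(1-\delta)\rho\le d^T(x-x')\le\alpha(C_k,d)-d^Tx'\le\delta.$$

(ii) In (2), the first factor lies in $[0,1]$ and the second is nonnegative. Taking $d_1=\pm e_j$ gives $|d_2^T\Sigma e_j|\le\alpha(C_k,d_2)-d_2^Tx$. □

In particular, $\Sigma$ is bounded and every $C_k$ is compact. For $c\in\bar D$, let $\beta(c):=\alpha(F(1/2),c)$. The following property takes the place of the shrinking property of [11].

**Definition 2.1** *An algorithm has the* $N$-halving property from iteration $k_1$ *if*
$$\alpha(C_{k_0},c)\le\beta(c)+H\quad\Longrightarrow\quad\alpha(C_{k_0+N},c)\le\beta(c)+H/2$$
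*for all $k_0\ge k_1$, $c\in\bar D$ and $H>0$. In case (B), this is required only for $H\ge1/(4\Lambda^2)$.*

**Lemma 2.2** *The $N$-halving property from iteration $k_1$ implies $k^*\le k_1+N\lceil\log_2(2\Lambda)\rceil$.*

**Proof.** Fix $c\in\bar D$. It suffices to show that $\alpha(C_k,c)\le\alpha(F(1),c)$ after the stated number of iterations. Let $x^0$ and $x^1$ maximize $c^Tx$ over $F(1/2)$ and $C_0$, respectively. Put $\rho:=\|x^1-x^0\|\le1$ and $H_0:=c^T(x^1-x^0)$. If $H_0=0$, there is nothing to prove. The same is true if $\rho\le1/(2\Lambda)$, since then $x^1\in F(1)$.

Otherwise, the point of $[x^0,x^1]$ at distance $1/(2\Lambda)$ from $x^0$ lies in $F(1)$. Hence
$$\alpha(F(1),c)\ge\beta(c)+H_*,\qquad H_*:=\frac{H_0}{2\Lambda\rho}\ge\frac{H_0}{2\Lambda}.$$
In case (B) we have $C_0=B(x^1-c/2,1/2)$, so $\rho^2\le H_0$ and $H_*\ge1/(4\Lambda^2)$. Now start with $H=H_0$ and halve as long as $H>H_*$. □

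To verify the halving property, fix $k_0,c,H$ as in Definition 2.1. We may assume $H/2<\alpha(C_{k_0},c)-\beta(c)\le H$. Write
$$E_k:=C_{k_0+k},\qquad\hat E_k:=\hat C_{k_0+k},\qquad f(x):=\frac{c^Tx-\beta(c)}H,$$
$$\Gamma:=\{x\in E_0:f(x)\ge1/4\},\qquad\Gamma':=\{x\in E_0:f(x)\ge-1\}.$$
Note that $\phi>1/2$ on $\Gamma$.

**Lemma 2.3** *Let $R\ge1$, $N:=\lceil13R\rceil$ and*
$$\delta\le\delta^*(R):=\frac1{200R(\Lambda^2+K)}.$$
*Let $\Psi_0,\dots,\Psi_N$ be continuous functions on $\mathbb R^n$, and put $\Phi_k:=8Rf+\Psi_k$. Suppose that:*

*(a) $|\Psi_k|\le R$ on $\Gamma$, and $\Psi_k\le R$ on $\Gamma'$;*

*(b) in case (B), $\Psi_k$ is $10R(\Lambda+K)$-Lipschitz on $\Gamma'+B(0,2\delta)$;*

*(c) for $1\le k\le N$ and $x\in\Gamma\cap E_k$, there is $x'\in\hat E_{k-1}$ with $f(x')\ge-3/4$ and $\Phi_{k-1}(x')\ge\Phi_k(x)+1$.*

*Then $f\le1/2$ on $E_N$. Moreover, (c) holds at $x$ whenever some $s$ satisfies*
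$$x\pm s\in\hat E_{k-1},\qquad\Psi_{k-1}[x,s]\ge\Psi_k(x)+1.\tag{3}$$

**Proof.** A displacement of length $2\delta$ changes $f$ by at most $1/4$, so $f\le5/4$ on $\hat E_{k-1}$. Under (3), it follows that $f(x\pm s)\ge-3/4$, and one of the two points serves as $x'$.

Suppose that $f>1/2$ somewhere on $E_N$. Let $M_k$ be the maximum of $\Phi_k$ on $\Gamma'\cap E_k$. By (a), $3R\le M_k\le9R$, and every maximizer lies in $\Gamma$. Apply (c) to a maximizer, and replace $x'$ by its nearest point in $E_{k-1}$. That point lies in $\Gamma'$, and the replacement changes $\Phi_{k-1}$ by at most
$$2\delta\big(32R\Lambda^2+10R(\Lambda+K)\big)\le1/2.$$
Thus $M_{k-1}\ge M_k+1/2$ for $1\le k\le N$. This gives $N\le12R$, a contradiction. □

**Remark 2.1** Finite nets require some hypothesis on $C_0$, both here and in the theorems of [11]. Let $C_0\subset\mathbb R^3$ be the convex hull of $\pm e_3$ and the circle $(x_1-1)^2+x_2^2=1$, $x_3=0$. Take $\mathcal P_F=\{1/4-x_3^2\}$, $\epsilon<1/4$ and $D_1=\{\pm e_j\}$. Let $D_2$ be any finite set with no vector orthogonal to $e_3$.

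A point $x\ne0$ of the circle is extreme in $C_0$ and lies outside $F(\epsilon)$, so it lies outside $\operatorname{c.hull}(F(\epsilon))$. But $\pm e_3\in F$. Hence, if $\|x\|\le\frac34\min_{d\in D_2}|e_3^Td|$, the matrix $\Sigma=e_3e_3^T/4$ keeps $x$ in every $C_k$.

## 3 Some technical results on convex functions

We first recall standard properties of the Moreau envelope.

**Lemma 3.1** *([9], and Theorem 2.1.5 of [10]) Let $u:\mathbb R^n\to\mathbb R$ be convex and $A>0$. Let $w(X):=\min_x\{u(x)+\frac A2\|X-x\|^2\}$, let $J(X)$ be the minimizer, and put $V(X):=X-J(X)$. Then $V$ is 1-Lipschitz, $w$ is convex with $\nabla w=AV$, and*
$$\tfrac A2\|V(X+s)-V(X)\|^2\le w(X+s)-w(X)-\nabla w(X)^Ts.$$
*If $\xi\in\partial u(x)$, then $J(x+\xi/A)=x$.*

The next lemma is the source of the exponent $\gamma_n$. It constructs small convex functions that gain one unit on prescribed chords crossing a Lipschitz graph. Comparing the volume of a set of slopes with that of a contact set is the Aleksandrov–Bakelman–Pucci method (see [1]). Here each point has only one chord, so ellipticity is unavailable, and we measure the contact set in the variable $X$ of Lemma 3.1.

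Write $x=(y,z)\in\mathbb R\times\mathbb R^{n-1}$, where $n\ge2$. For $0<\sigma\le\theta\le1$, put
$$\mathcal T:=\{(\sigma,z):\|z\|\le\sigma/16\},\qquad N_0:=\sigma^{-2}\theta^{1/(n-1)}.$$

**Lemma 3.2** *Let $N\ge N_0$ be an integer, and let $Z_1,\dots,Z_N$ be compact subsets of $B(0,1)\times\mathcal T$. Suppose that the projection $S_k$ of $Z_k$ onto the first factor satisfies:*

*(i) $|y'-y|\le\theta+3\|z'-z\|$ for all $(y,z),(y',z')\in S_k$;*

*(ii) for each $(y,z)\in S_k$ there is a unit vector $\zeta$ such that $\zeta^T(z'-z)\le\theta+\frac12\|z'-z\|$ for all $(y',z')\in S_k$.*

*Then there are $M=O_n(N^{1/n}N_0^{1-1/n})$ and convex functions $u_0\ge\dots\ge u_N$ on $\mathbb R^n$ such that $-3M\le u_k(x)\le M\|x\|^2$ and*
$$u_{k-1}[x,s]\ge u_k(x)+1\qquad\text{for all }(x,s)\in Z_k.$$

**Proof.** Let $M:=\chi N^{1/n}N_0^{1-1/n}$, where $\chi\ge1$ will depend only on $n$. If $M\sigma^2\ge1$, take $u_k:=M\|x\|^2$ for all $k$. So assume $M\sigma^2<1$.

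Put $u_0:=M\|x\|^2$. Call a convex function $v$ *admissible* at stage $k$ if $v\le u_{k-1}$ and $v(x)\le u_{k-1}[x,s]-1$ for all $(x,s)\in Z_k$. Let $u_k$ be the supremum of the admissible functions. Since $u_{k-1}-1$ is admissible, $u_{k-1}-1\le u_k\le u_{k-1}$. Only $u_N\ge-3M$ remains to be proved. Suppose that it fails.

*Step 1: many slopes touch one $S_k$.* Let $m_k(\xi):=\min_x\{u_k(x)-\xi^Tx\}$. We claim that if $m_k(\xi)<m_{k-1}(\xi)$, this minimum is attained in $S_k$. Let $m'$ be the minimum of $u_{k-1}[x,s]-1-\xi^Tx$ over $Z_k$, or $+\infty$ if $Z_k=\emptyset$. The affine function $\xi^Tx+\min\{m',m_{k-1}(\xi)\}$ is admissible. Hence $m_k(\xi)\ge m'$, which proves the claim.

Apply the claim at the last strict decrease of $m_k(0)$. It shows that $u_N<-3M$ somewhere in $B(0,1)$. For $\|\xi\|\le M$ we therefore have $m_N(\xi)<-2M$, whereas $m_0(\xi)\ge-M$. Each stage lowers $m_k(\xi)$ by at most 1. So every such $\xi$ lies in more than $M$ of the sets
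$$\Xi_k:=\{\xi\in B(0,M):m_k(\xi)<m_{k-1}(\xi)\}.$$
Consequently, some $k$ satisfies
$$\operatorname{vol}(\Xi_k)=\Omega_n(M^{n+1}/N).\tag{4}$$

*Step 2: every point has a chord with small gain.* The function $\bar u_i(x):=\min_{s\in\mathcal T}u_i[x,s]$ is convex, because $\mathcal T$ is convex. We show by induction that
$$\bar u_i\le u_i+1\quad\text{on }\mathbb R^n.\tag{5}$$
For $i=0$, this follows from $M\sigma^2<1$. For $i\ge1$, we have $\bar u_i-1\le\bar u_{i-1}-1\le u_{i-1}$. Also $\bar u_i(x)\le u_{i-1}[x,s]$ for all $s\in\mathcal T$. So $\bar u_i-1$ is admissible at stage $i$, and (5) follows.

Apply Lemma 3.1 to $u_k$, with $k$ from (4) and $A:=2^{10}/\sigma^2$. Given $X$, (5) at the point $J(X)$ gives $s\in\mathcal T$ with $w[X,s]\le w(X)+1$. By convexity, $w(X+s)-w(X)-\nabla w(X)^Ts\le2$. Hence $\|V(X+s)-V(X)\|\le\sigma/16$, and so $\|V(X+\sigma e_1)-V(X)\|\le\sigma/8$. Summing along a line gives
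$$\|V(X+\tau e_1)-V(X)\|\le\tau/8+\sigma\qquad(\tau\ge0).\tag{6}$$

*Step 3: the contact set is small.* Let $\rho:=M/A\le1$ and
$$G:=\{X:J(X)\in S_k,\ \|V(X)\|\le\rho\}.$$
By Step 1 and Lemma 3.1, $\Xi_k\subseteq A\,V(G)$. Thus $\operatorname{vol}(\Xi_k)\le A^n\operatorname{vol}(G)$.

If $X$ and $X+\tau e_1$ lie in $G$, then (i) and (6) give $\tau\le\theta+4(\tau/8+\sigma)$. Hence $\tau\le10\theta$.

It remains to bound the projection of $G$ onto the $z$-space. Split $S_k$ into $O_n(1)$ parts, so that on each part $\zeta$ is within $1/4$ of a fixed unit vector $\zeta_0$. By (ii), any two points of a part satisfy
$$|\zeta_0^T(z'-z)|\le\theta+\tfrac34\|z'-z\|.$$
So the $\rho$-neighborhood of the projection of a part meets each line parallel to $\zeta_0$ in a set of diameter at most $4\theta+14\rho$. These neighborhoods lie in a ball of radius 2 and cover the projection of $G$. By Fubini's theorem, $\operatorname{vol}(G)=O_n(\theta(\theta+\rho))$.

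Finally, $\rho\le M\sigma^2$ and $\theta\le N_0\sigma^2\le M\sigma^2$. Therefore
$$\operatorname{vol}(\Xi_k)=O_n(\sigma^{-2n}\theta M\sigma^2)=O_n(MN_0^{n-1}).$$
With (4), this gives $\chi^n=O_n(1)$, which is false for large $\chi$. □

## 4 Upper bounds for LP based algorithms

Let $\psi(x):=\phi(x)+2\kappa\|x\|^2$. In case (B) with $\delta\le1/12$, this function is $(\Lambda+5K)$-Lipschitz on $C_0+B(0,2\delta)$.

**Proposition 4.1** *(i) If $x\in C_{k+1}$ and $\phi(x)>0$, there is $s$ such that $x\pm s\in\hat C_k$ and $\psi[x,s]\ge\psi(x)+\phi(x)^2/(nK)$.*

*(ii) If $\delta\le\delta^*(4nK)$, there is $k_1=O(nK)$ such that $\psi\le\frac12+2\kappa$ on $C_{k_1}$.*

**Proof.** (i) Let $\Sigma$ satisfy (1) and (2). Choose $p$ with $p(x)=\phi(x)$, and put $P:=(Q_p^2)^{1/2}$. Then $P\preceq Q_p+2\kappa I$, and $\operatorname{tr}P\le K$ by the triangle inequality for the trace norm. By (1) and the Cauchy–Schwarz inequality,
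$$\phi(x)^2\le(Q_p\bullet\Sigma)^2\le\operatorname{tr}(P)\sum_j(\Sigma e_j)^TP(\Sigma e_j).$$
So some $s=\Sigma e_j$ has $s^TPs\ge\phi(x)^2/(nK)$. Since $\psi[x,s]\ge\psi(x)+s^T(Q_p+2\kappa I)s$, Lemma 2.1 completes the proof.

(ii) The numbers $b_k:=\max_{C_k}\psi-2\kappa$ are nonincreasing, and $\phi\ge b_k$ at a maximizer. Lemma 2.1 gives $|\Sigma_{ij}|\le1$, so $b_1\le K$ by (1). If $b_{k+1}>1/2$, part (i) yields
$$b_k-b_{k+1}\ge\frac{b_{k+1}^2}{nK}-2\delta(\Lambda+5K)\ge\frac{b_{k+1}^2}{2nK}.$$
Thus, for $b\ge1/2$, at most $1+2nK/b$ terms of the sequence lie in $(b,2b]$. Sum over $b=\frac12,1,2,4,\dots$ up to $K$. □

**Theorem 4.1** *Assume (A), or (B) with $\delta\le\delta^*(4nK(1+2\kappa))$. Then Algorithm 2 satisfies*
$$k^*=O\big(nK(1+\kappa\ln(2\Lambda))\big).$$

**Proof.** If $\kappa\le1/4$, then $C_{k_1}\subseteq F(1)$. Otherwise, apply Lemma 2.3 with $k_0\ge k_1$, $R:=4nK(1+2\kappa)$ and $\Psi_k:=4nK\psi$. Proposition 4.1 and the inequality $\phi>1/2$ on $\Gamma$ give (a) and (3). The Lipschitz bound on $\psi$ gives (b). Now use Lemma 2.2. □

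**Remark 4.1** For comparison, the same frame applies to Algorithm 1. On $\Gamma$, (1) gives $\kappa\operatorname{tr}\Sigma>1/2$, so some column of $\Sigma$ has length at least $1/(2n\kappa)$. Take $\Psi_k:=4n^2\kappa^2\|x\|^2$, $R:=1+4n^2\kappa^2$ and $\delta\le\delta^*(R)$. Then $k^*=O((1+n^2\kappa^2)\ln(2\Lambda))$.

We now turn to fixed dimension. The idea is that the points at which Algorithm 2 moves slowly must lie near Lipschitz graphs.

**Theorem 4.2** *For each $n\ge2$ there is a constant $\chi_n$ with the following property. Suppose that $\kappa\ge1$ and that the matrices $Q_p$ commute. Put $R:=\chi_n(K\kappa^{\gamma_n}+\kappa^2)$. Assume (A), or (B) with $\delta\le\delta^*(R)$. Then Algorithm 2 satisfies*
$$k^*=O_n\big((K\kappa^{\gamma_n}+\kappa^2)\ln(2\Lambda)\big).$$

**Proof.** Take $\chi_n\ge4n$, so that Proposition 4.1(ii) applies. We verify the hypotheses of Lemma 2.3 for $k_0\ge k_1$, where $\phi\le3\kappa$ on $E_0$.

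Use orthonormal coordinates in which all $Q_p$ are diagonal. Their diagonal entries lie in $[-\kappa,K]$. We use Lemma 2.1(ii) through its coordinate-free consequence
$$x\pm\Sigma v/\sqrt n\in\hat E_{k-1}\qquad(x\in E_k,\ v\in\bar D).\tag{7}$$

Let $x^+$ maximize $f$ over $E_0$. Since $f(x^+)>1/2$, we have $\Gamma'\subseteq x^++6(\Gamma-x^+)$. Since $f\le0$ on $F$, there is $x^-\in\Gamma$ with $f(x^-)=1/4$. Put $b:=x^+-x^-$. Translation by $b$ increases $f$ by at least $1/4$.

*Step 1: classes of points.* For $x\in\Gamma$, consider the function
$$(x',p)\mapsto p(x')+\kappa\|x'-x\|^2\qquad\text{on }\Gamma\times\operatorname{c.hull}(\mathcal P_F).$$
It is convex in $x'$ and affine in $p$, so it has a saddle point $(\hat x,p_x)$. Let $Q_x$ be the matrix of $p_x$. First-order optimality gives, for all $x'\in\Gamma$,
$$p_x(x')+\kappa\|x'-x\|^2\ge\phi(\hat x)+\kappa\|\hat x-x\|^2+(x'-\hat x)^T(Q_x+\kappa I)(x'-\hat x).\tag{8}$$
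All three terms on the right are nonnegative, and $1/2<p_x(x)\le3\kappa$.

A *class* is a triple $(j,\lambda,\ell)$, where $1\le j\le n$ and the numbers $\lambda\in[2^8\kappa,K]$ and $\ell\in[1,6\kappa]$ are powers of two. Its set $S$ is the closure of
$$\{x\in\Gamma:(Q_x)_{jj}\ge\lambda,\ p_x(x)\le\ell\}.\tag{9}$$
We discard the empty classes.

Let $x$ and $x'$ lie in (9). Evaluating (8) at $x$ gives
$$\lambda(x_j-\hat x_j)^2\le\ell,\qquad\phi(\hat x)+\kappa\|\hat x-x\|^2\le\ell,$$
and the same holds for $x'$. Evaluating (8) at $\hat x'$ then gives
$$\lambda(\hat x'_j-\hat x_j)^2\le\phi(\hat x')+\kappa\|\hat x'-x\|^2\le2\ell+2\kappa\|x'-x\|^2.$$
Therefore
$$\sqrt\lambda\,|x'_j-x_j|\le4\sqrt\ell+\sqrt{2\kappa}\,\|x'-x\|\qquad(x,x'\in S).\tag{10}$$

Define the *class coordinates* $L(x)=(y,z)$ and two constants by
$$y:=\frac{\sqrt{\lambda/\kappa}}{30}(x-x^+)_j,\qquad z:=\frac1{30}\big((x-x^+)_i\big)_{i\ne j},$$
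$$\theta:=\frac13\sqrt{\frac\ell\kappa},\qquad\sigma:=\frac{\ell}{120n^3\sqrt{\lambda\kappa}}.$$
Then $\sigma\le\theta\le1$, and by (10) the set $L(S)$ satisfies condition (i) of Lemma 3.2. For $x$ in (9), inequality (8) also gives $\lambda(x'_j-\hat x_j)^2\le4\kappa$ for all $x'\in\Gamma$. So $L(\Gamma)$ has diameter at most $1/6$, and $L(\Gamma')\subseteq B(0,1)$.

The number $N_0$ of this class is $O_n(\lambda\kappa^{\gamma_n}/\ell)$. For large $\chi_n$, every class therefore has $N_0\le N=\lceil13R\rceil$. Since $\sigma\ge1/(120n^3K)$, we may also assume $1/R\le\sigma/16$.

*Step 2: a potential for each class.* In class coordinates, let
$$Z_k:=\{(x,s)\in S\times\mathcal T:\ x\pm s\in\hat E_{k-1},\ \ x+b/R\notin\operatorname{int}\hat E_{k-1}\}.$$
This set is compact. For $(x,s)\in Z_k$, separation gives a unit vector $\omega=(\omega_y,\omega_z)$ with
$$\omega^T(x'-x)\le\omega^Tb/R\le\sigma/16\qquad(x'\in\hat E_{k-1}).$$
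Taking $x'=x\pm s$ shows that $|\omega_y|\le1/8$. Taking $x'\in S_k\subseteq\hat E_{k-1}$ and using (i) gives
$$\omega_z^T(z'-z)\le\tfrac3{16}\theta+\tfrac38\|z'-z\|.$$
Since $\|\omega_z\|\ge3/4$, condition (ii) holds. Lemma 3.2 now provides a number $M$ and functions $u_k$ for this class.

*Step 3: the sum of the potentials.* Define the convex functions
$$\Psi_k(x):=2^{20}n^6\kappa^2\|x\|^2+\sum_{\rm classes}u_k(L(x)).$$
Each summand is nonincreasing in $k$. The sums over $\lambda$ and $\ell$ are geometric, so
$$\kappa^2+\sum_{\rm classes}M=O_n\big(\kappa^2+N^{1/n}(K\kappa^{\gamma_n})^{1-1/n}\big)=O_n\big(R\chi_n^{-1/2}\big).$$
On $B(0,2)$, each $u_k$ is bounded by $4M$ in absolute value and, by convexity, is $12M$-Lipschitz. Each $L$ is $\sqrt K$-Lipschitz. It maps both $\Gamma'+B(0,2\delta)$ and $\Gamma+b/R$ into $B(0,2)$, and $b$ has length at most 1 in its coordinates. Hence, for large $\chi_n$, conditions (a) and (b) of Lemma 2.3 hold, and
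$$|\Psi_k(x+b/R)-\Psi_k(x)|\le1\qquad(x\in\Gamma).\tag{11}$$

*Step 4: condition (c).* Let $x\in\Gamma\cap E_k$. If $x':=x+b/R$ lies in $\hat E_{k-1}$, then (11) gives $\Phi_{k-1}(x')\ge\Phi_k(x)+2-1$, as required. Assume that it does not.

By (1), $Q_x\bullet\Sigma\le-p_x(x)$. Expand $\Sigma$ in an orthonormal eigenbasis. This gives a unit eigenvector $v$ and an index $j$ such that $s:=\Sigma v/\sqrt n$ satisfies
$$\|s\|\,|(Q_x)_{jj}|\,v_j^2\ge p_x(x)/n^3.$$
By (7), $x\pm s\in\hat E_{k-1}$.

If $|(Q_x)_{jj}|v_j^2\le2^9\kappa$, then $\|s\|\ge1/(2^{10}n^3\kappa)$. The first summand of $\Psi_k$ then yields (3).

Otherwise $(Q_x)_{jj}>2^9\kappa$. Choose the class $(j,\lambda,\ell)$ with $\lambda\le(Q_x)_{jj}<2\lambda$ and $\ell/2<p_x(x)\le\ell$. Then $x\in S$, $\lambda v_j^2>2^8\kappa$ and $|s_j|\ge\ell/(4n^3\lambda)$. In class coordinates these inequalities give $\|s_z\|\le|s_y|/16$ and $|s_y|\ge\sigma$. After shortening and possibly reversing $s$, we have $(x,s)\in Z_k$. The summand of this class yields (3).

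Lemmas 2.3 and 2.2 complete the proof. □

## 5 Lower bounds for LP based algorithms

In this section, $C_0=B(0,1)$, $\epsilon=1$, and $D_1,D_2\subseteq\bar D$ are arbitrary. We keep a point in the relaxation by placing it at the midpoint of short tangent chords. A similar mechanism underlies the curvature game of Kohn and Serfaty [4].

**Lemma 5.1** *Let $x\in C_k$ with $\|x\|\le1/2$. Suppose that $\Sigma\in\mathcal S^n$ satisfies (1), and that $x\pm2\Sigma d\in C_k$ for all $d\in\bar D$. Then $x\in C_{k+1}$ in Algorithm 2.*

**Proof.** The two factors in (2) are at least $1/2$ and $2|d_1^T\Sigma d_2|$, respectively. □

**Proposition 5.1** *Let $n\ge2$ and $K\ge48n$. There is an input with one convex constraint and parameters $(K,0,K)$ on which Algorithm 2 has $k^*\ge nK/256$.*

**Proof.** Let $a:=K/(4n)\ge12$ and $p(x):=a\|x\|^2-1$. Then $F(1)=B(0,\sqrt{2/a})$. Put $\rho_k^2:=3/a-64k/(an)^2$. We show by induction that $B(0,\rho_k)\subseteq C_k$ as long as $\rho_k^2>2/a$.

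For $\|x\|=\rho_{k+1}$, take
$$\Sigma:=-\frac2{a(n-1)}\Big(I-\frac{xx^T}{\|x\|^2}\Big).$$
Then (1) holds. For $d\in\bar D$, the vector $2\Sigma d$ is orthogonal to $x$ and has length at most $8/(an)$. Lemma 5.1 and convexity complete the induction. Hence $k^*\ge an^2/64=nK/256$. □

We now give the main construction. Fix integers $q\ge2$ and $m\ge1$ with $mq\le n-1$, and numbers $\nu\ge2\cdot10^4$ and $\mu\ge mq\nu$. Put $a:=\mu/m\ge\nu$ and $r:=1/100$. Write
$$x=\big(\sqrt{\nu/a}\;y,\ z,\ \sqrt{\nu/a}\;t,\ x''\big),\qquad y\in\mathbb R^m,\quad z\in\mathbb R^{m(q-1)},\quad t\in\mathbb R.$$
The remaining coordinates $x''$ will not occur in the constraints. A point with $x''=0$ is denoted by $(y,z,t)$.

Let $b:=(m\nu)^{1/(2q)}$ and $h_j:=b^{j-q}$. For $1\le j\le q-1$, let $g_j$ be an odd triangular wave with range $[-h_j,h_j]$ and slopes $\pm1/\sqrt{2q}$. Its period is $4h_j\sqrt{2q}$. Define
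$$g(z)_i:=\sum_{j=1}^{q-1}g_j(z_{ij})\qquad(1\le i\le m).$$
Then $g(0)=0$ and $\|g(z)-g(z')\|^2\le\frac12\|z-z'\|^2$.

Choose a finite subset $\mathcal N$ of $\{\|z\|\le r\}$ such that every point of this ball is at distance less than $\nu^{-1/2}$ from $\mathcal N$. The constraints are
$$p_*:=\nu(t+\|z\|^2),\qquad p_{z'}:=2+\nu\|y-g(z')\|^2-\nu\|z-z'\|^2\quad(z'\in\mathcal N).$$
Taking the maximum of translates of one indefinite form along a graph is the device behind the Fitzpatrick function [2].

All Hessians are diagonal. In the variable $x$, we have $\nu_{\rm nc}=\nu$, $\nu_{\rm nl}\le2\mu$ and $\nu_{\rm lip}\le5a$. So the input has parameters $(8\mu,8\nu,16\mu)$. We need three further facts:
$$p_{z'}\le2+2\nu\|y-g(z)\|^2,\tag{12}$$
$$F(1)\subseteq\{t<-r^2/2\},\tag{13}$$
$$F\supseteq Z:=\{(y,z,t):\|y\|\le r,\ \ 4r\le\|z\|\le\tfrac12,\ \ -\tfrac12\le t\le-\|z\|^2\}.\tag{14}$$
The Lipschitz bound on $g$ gives (12). For (13), note that some $p_{z'}$ exceeds 1 when $\|z\|\le r$. When $\|z\|>r$, the inequality $p_*\le1$ forces $t<1/\nu-r^2\le-r^2/2$. For (14), note that $p_{z'}\le2+\nu(4-9)r^2<0$ on $Z$.

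Let $A:=2^{15}qb$, and define
$$s_{ij}:=y_i-\sum_{l=j+1}^{q-1}g_l(z_{il}),\qquad U(y,z):=\|z\|^2+A\sum_{i=1}^m\sum_{j=0}^{q-1}s_{ij}^2.$$
The next proposition shows that affine functions of small slope touch $U$ from below only near the graph of $g$.

**Proposition 5.2** *Let $\|\eta\|\le32r$ and $\|\zeta\|\le8r$. Every global minimizer of $U(y,z)-\eta^Ty-\zeta^Tz$ satisfies*
$$U(y,z)\le(33r)^2,\qquad\|y\|\le r/4,\qquad\nu\|y-g(z)\|^2\le1.$$

**Proof.** We have $U\ge\|z\|^2+A\|y\|^2$, so minimizers exist. Comparison with $U(0,0)=0$ gives $U\le33r\sqrt U$ at a minimizer. The first two claims follow.

Since $m\nu h_0^2=1$, the third claim follows if $|s_{i0}|\le h_0$ for all $i$. Suppose that $s_{i0}>h_0$. The opposite sign is symmetric. We show by induction that $s_{ij}>h_j$ for all $j\le q-1$.

Assume this for the indices below $j$. Shifting $z_{ij}$ by a period of $g_j$ changes only the term $z_{ij}^2-\zeta_{ij}z_{ij}$ of the objective. Hence $|z_{ij}-\zeta_{ij}/2|\le2h_j\sqrt{2q}$. If $g_j(z_{ij})<h_j$, we can move $z_{ij}$ in a direction in which $g_j$ increases. The one-sided derivative of the objective in that direction is at most
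$$4h_j\sqrt{2q}-\frac{2A}{\sqrt{2q}}\sum_{l<j}s_{il}\ <\ \frac{(8qb-2A)h_{j-1}}{\sqrt{2q}}\ <\ 0.$$
This is impossible at a minimizer. So $g_j(z_{ij})=h_j$, and $s_{ij}=s_{i,j-1}+h_j>h_j$.

Stationarity in $y_i$ now gives $\eta_i=2A\sum_js_{ij}>2Ah_{q-1}=2^{16}q$. This contradicts $\|\eta\|\le32r$. □

**Proposition 5.3** *Let $\tau:=144Aq/(m\mu\nu)$ and*
$$G_k:=\{(y,z,t):\|y\|\le r/2,\ \ \|z\|\le\tfrac12,\ \ -\tfrac12\le t\le-k\tau-U(y,z)\}.$$
*If $k\tau\le r^2/2$, then $G_k\subseteq C_k$ in Algorithm 2.*

**Proof.** Clearly $G_0\subseteq C_0$. Assume that $G_k\subseteq C_k$ and $(k+1)\tau\le r^2/2$. Call $x=(y,z,t)$ a *contact point* if $(y,z)$ is a minimizer as in Proposition 5.2, for some $\eta$ and $\zeta$, and $t=-(k+1)\tau-U(y,z)$.

We first show that every contact point lies in $C_{k+1}$. By Proposition 5.2 and (12), it satisfies
$$x\in G_k,\qquad\|x\|\le1/2,\qquad p_*(x)\le0,\qquad p_{z'}(x)\le4.$$
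In the original coordinates, let $W$ be the $n\times m$ matrix of the map $v\mapsto(v,0,-\eta^Tv,0)$. Put $\Sigma:=-(4/\mu)WW^T$. Then $Q_p\bullet\Sigma$ equals $0$ for $p=p_*$ and $-4$ for $p=p_{z'}$. So (1) holds.

For $d\in\bar D$, we have $\pm2\Sigma d=Wv$ with $\|v\|\le12/\mu$. This displacement changes $y$ by $\Delta:=\sqrt{a/\nu}\,v$ and $t$ by $-\eta^T\Delta$. Moreover, $Aq\|\Delta\|^2\le\tau$, and in particular $\|\Delta\|\le r/4$. Stationarity in $y$ gives
$$U(y+\Delta,z)=U(y,z)+\eta^T\Delta+Aq\|\Delta\|^2.$$
Hence $x\pm2\Sigma d\in G_k$, and Lemma 5.1 gives $x\in C_{k+1}$.

The contact points and $Z$ together form a compact subset of $C_{k+1}$. It remains to show that its convex hull contains every $(y',z',t')\in G_{k+1}$. Consider any linear function $\pi t+\eta^Ty+\zeta^Tz$. We find a point of the subset at which its value is at least its value at $(y',z',t')$.

Choose $\bar y$ with $\|\bar y\|=r$ and $\eta^T\bar y=r\|\eta\|$. Choose a unit vector $\bar\zeta$ with $\zeta=\|\zeta\|\bar\zeta$. If $\pi\le0$, take $(\bar y,\bar\zeta/2,-1/2)\in Z$. Otherwise, scale so that $\pi=1$, and note that $t'\le-\|z'\|^2$. There are three cases.

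- If $\|\zeta\|\ge8r$, let $\bar z:=\frac12\min\{\|\zeta\|,1\}\bar\zeta$. It maximizes $\zeta^Tz-\|z\|^2$ over $\|z\|\le1/2$. Take $(\bar y,\bar z,-\|\bar z\|^2)\in Z$.
- If $\|\zeta\|<8r$ and $\|\eta\|>32r$, the value at $(y',z',t')$ is at most $r\|\eta\|/2+\|\zeta\|^2/4\le r\|\eta\|+4r\|\zeta\|-16r^2$. Take $(\bar y,4r\bar\zeta,-16r^2)\in Z$.
- If $\|\zeta\|<8r$ and $\|\eta\|\le32r$, take a contact point belonging to $\eta$ and $\zeta$.

The separation theorem completes the induction. □

**Theorem 5.1** *Let $q\ge2$ and $m\ge1$ be integers with $mq\le n-1$. Let $\kappa\ge16\cdot10^4$ and $K\ge n\kappa$. There is an input on the unit ball, with diagonal Hessians and parameters $(K,\kappa,2K)$, on which Algorithm 2 has*
$$k^*=\Omega\big(q^{-2}K\,(m\kappa)^{1-1/(2q)}\big)$$
*for all $D_1,D_2\subseteq\bar D$.*

**Proof.** Take $\mu:=K/8$ and $\nu:=\kappa/8$. If $k\tau\le r^2/2$, the point $(0,0,-k\tau)$ lies in $C_k$ by Proposition 5.3. By (13), it does not lie in $\operatorname{c.hull}(F(1))$. Hence
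$$k^*>\frac{r^2}{2\tau}=\Omega\Big(\frac{m\mu\nu}{q^2b}\Big).\qquad\square$$

We can now compare the upper and lower bounds.

**Theorem 5.2** *Let $n\ge3$, $\kappa\ge0$ and $K\ge n(48+\kappa)$. Consider Algorithm 2 on feasible inputs with parameters $(K,\kappa,2K)$, where $D_1$ contains all $\pm e_j$. Assume (A), or (B) with the mesh of Theorem 4.1 in part (i) and of Theorem 4.2 in part (ii).*

*(i) If $\kappa\le2^n$, the worst-case value of $k^*$ is*
$$\Omega\Big(\frac{nK(1+\kappa)}{\ln^3(2+n\kappa)}\Big)\qquad\text{and}\qquad O\big(nK(1+\kappa\ln K)\big).$$
*In particular, it is $\Theta(nK)$ for $\kappa=0$.*

*(ii) If $1\le\kappa\le K^{4/5}$, the worst-case value of $k^*$ over inputs with commuting Hessians is*
$$\Omega_n\big(K\kappa^{1-1/(2n-2)}\big)\qquad\text{and}\qquad O_n\big(K\kappa^{1-1/(2n-2)}\ln K\big).$$

**Proof.** The upper bounds follow from Theorems 4.1 and 4.2. In (ii), we use that $\kappa\le K^{4/5}$ implies $\kappa^2\le K\kappa^{\gamma_n}$.

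For $\kappa<16\cdot10^4$, both lower bounds follow from Proposition 5.1. For larger $\kappa$, apply Theorem 5.1. In (ii), take $m=1$ and $q=n-1$. In (i), take
$$q:=\min\{n-1,\lceil\log_2(n\kappa)\rceil\},\qquad m:=\lfloor(n-1)/q\rfloor.$$
Then $m\ge n/(3q)$ and $(m\kappa)^{1/(2q)}\le2$, so $k^*=\Omega(nK\kappa/q^3)$. □

## 6 Conclusion

The LP bound of [11] can be lowered from $n^2\Lambda^2K^2$ to $nK(1+\kappa)$, up to logarithms, under (A) or under (B) with a fine net. In the range of Theorem 5.2(i), no choice of directions improves it by more than logarithmic factors. The advantage of SDP suggested in [11] is also real. On the hard inputs of that theorem with $\kappa\ge1$, Remark 4.1 shows that Algorithm 1 with a fine net saves a factor of at least $K/(n\kappa)$ in the number of iterations, up to logarithms.

Several questions remain. We have not closed the logarithmic gaps, and Theorem 5.2 does not cover the plane. The inputs of Theorem 5.1 have many constraints, so better bounds may hold when there are few. Finally, we do not know whether Theorem 4.2 extends to Hessians that do not commute. For such inputs in fixed dimension, Theorems 4.1 and 5.1 differ by a factor of order $\kappa^{1/(2n-2)}\ln K$.
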